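\documentclass{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\renewcommand{\qedsymbol}{\rule{5pt}{5pt}}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent{\bf #1:}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\R}{\mathbb{R}}
\title{\bf Measurable Versions of Empirical Processes and Uniform Limit Theorems Without Measurability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Theorems on empirical processes usually require the function class to be countable or image admissible Suslin. We show that, under any fixed law, an arbitrary class with a finite envelope can be replaced by an image admissible Suslin class whose empirical suprema equal the measurable covers of the original ones, almost surely and for every sample size. We also characterize uniform Glivenko-Cantelli and uniform Donsker classes with no measurability hypothesis on the class, and determine the distribution-free rate of convergence up to universal constants.
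\end{abstract}

\section*{Introduction}

Throughout, $(S,\Sigma)$ is an arbitrary measurable space, $\mathcal P$ is its set of probability measures, and $H$ is a class of measurable real functions on $S$, not all constant. For $P\in\mathcal P$ we write $P_n$ for the empirical measure of the coordinates $X_1,\dots,X_n$ of $(S^n,\Sigma^n,P^n)$. The supremum of the absolute value over $H$ is denoted $\|\cdot\|_H$, and $Z^*$ is the measurable cover of $Z$. The class is {\it uniform Glivenko-Cantelli} if
\[ \sup_{P\in\mathcal P}P^n\{\|P_n-P\|_H^*>\epsilon\}\longrightarrow0\qquad\text{for every }\epsilon>0. \]
It is {\it uniform Donsker} if the Brownian bridges $\mathbb G_P$ indexed by $H$ are bounded and uniformly continuous, uniformly in $P$, and $\sqrt n(P_n-P)$ converges to $\mathbb G_P$ in the bounded Lipschitz distance, uniformly in $P$.

Crowe [6] proved that the first property implies its almost sure form for every class, removing a measurability hypothesis of Dudley, Gin\'e and Zinn [8]. This raises two questions. How much of the remaining theory needs such hypotheses? And which classes have the two properties? The known answers to the second question all assume measurability: the entropy criterion of [8], the fat-shattering criterion of [1], its recent sharp form [2], and the Gaussian criterion of Gin\'e and Zinn [10]. They are false without it. A class of sets of VC dimension one can fail to be Glivenko-Cantelli, as shown under the continuum hypothesis in [9]; see [5] for a construction in ZFC.

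This paper answers both questions. Call a class $G=\{g_\theta:\theta\in\Theta\}$ {\it measurably parametrized} if $\Theta$ is a standard Borel space and $(\theta,s)\mapsto g_\theta(s)$ is jointly measurable. Such a class is image admissible Suslin. Theorem 1 associates with $H$ and $P$ a measurably parametrized class $G$, under a law $Q$, such that
\[ \|P_n-P\|_H^*=\|Q_n-Q\|_G\qquad\text{almost surely, for all }n. \]
The same identity holds for the supremum of any lower semicontinuous function of the sample values and the law of $f$. So for a fixed $P$, measurability can be assumed at no cost. As an application, Talagrand's concentration inequality [15], with the constants obtained for countable classes in [3] and [11], holds for the covers over any bounded class.

The class $G$ has to depend on $P$, and the distribution-free theory needs a new parameter. Given levels $r_i\in\R$, margins $\gamma_i>0$ and a pattern $\sigma\in\{-1,1\}^d$, put
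\[ A_\sigma=\{x\in S^d:\text{ some }f\in H\text{ has }\sigma_i(f(x_i)-r_i)\ge\gamma_i\text{ for all }i\}. \]
Ordinary shattering asks that the $2^d$ sets $A_\sigma$ have a common point. We say that $H$ {\it outer shatters} $(\gamma_1,\dots,\gamma_d)$ if, for some levels and some $P\in\mathcal P$, the $P^d$-measurable covers of these sets have an intersection of positive probability. Define
\begin{align*}
\fat^*_\gamma&=\sup\{d: H\text{ outer shatters }(\gamma,\dots,\gamma)\in\R^d\},\\
B_n&=\sup\{\gamma_1+\dots+\gamma_d: d\le n,\ H\text{ outer shatters }(\gamma_1,\dots,\gamma_d)\}.
\end{align*}
Taking $P$ finitely supported shows that $\fat^*_\gamma$ is at least the usual fat-shattering dimension $\fat_\gamma$. The two agree for image admissible Suslin classes, since each $A_\sigma$ then differs from its cover by a null set.

Theorem 2 shows that, for bounded classes, finiteness of every $\fat^*_\gamma$ characterizes the uniform Glivenko-Cantelli property. The Gin\'e-Zinn condition together with $\fat_\gamma^*=o(\gamma^{-2})$ characterizes the uniform Donsker property. Lack of measurability adds a term of exact order $B_n/n$ to the classical rate. It follows that every uniform Glivenko-Cantelli class of sets is uniform Donsker.

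The closest earlier work is Talagrand's, for a fixed $P$. In [13] he used a lifting to associate with a class a separable part and a class of almost surely zero functions which carries the pathology, and he proved that the class is Donsker exactly when both are. The functions $q_a$ below play the role of his lifting. What we add is a measurable replacement for the pathological part, and an exact identity at every sample size. Testing patterns by outer measure in powers of $P$ is the idea behind Fremlin-Talagrand stability, which characterizes $P$-Glivenko-Cantelli classes without measurability [14]. Covers are handled directly in concentration arguments in [6] and [12].

\section*{Background Material}

We use the standard properties of covers ([7, Chapter 3], [16, Section 1.2]). A cover of a set $A$ is a measurable superset that is contained, up to a null set, in every measurable superset. Covers commute with countable unions. We take $Z^*\ge Z$ everywhere, and then $\{Z^*>r\}$ is a cover of $\{Z>r\}$. A cover remains a cover under an absolutely continuous change of measure. Coordinate projections of product probability spaces are perfect, so a cover of $A$, multiplied by $S$, is a cover of $A\times S$.

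As noted in [6], bounded differences pass to covers almost surely. For a class $\mathcal F$ with values in $[-1,1]$ and $Z=\sqrt n\|P_n-P\|^*_{\mathcal F}$, the Efron-Stein inequality therefore gives
\begin{equation}\label{var}
\operatorname{Var}Z\le2.
\end{equation}
So a family of such variables is bounded, or tends to zero, in probability exactly when it does so in mean.

Let $\rho_P(f,f')$ be the standard deviation of $f-f'$ under $P$, and set
\begin{gather*}
H(\delta,P)=\{f-f':f,f'\in H,\ \rho_P(f,f')<\delta\},\\
\omega_n(\delta)=\sup_P\sqrt n\,E\|P_n-P\|^*_{H(\delta,P)}.
\end{gather*}
The class is {\it finitely uniformly pregaussian} if $\sup_PE\|\mathbb G_P\|_H<\infty$ and $\sup_PE\|\mathbb G_P\|_{H(\delta,P)}\to0$ as $\delta\to0$, with both suprema over finitely supported $P$. We quote three results for classes with values in $[0,1]$.
\begin{itemize}
\item[(A)] A countable class is uniform Glivenko-Cantelli if and only if $\fat_\gamma<\infty$ for all $\gamma>0$ [1].
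\item[(B)] A countable class is uniform Donsker if and only if it is finitely uniformly pregaussian [10].
\item[(C)] An arbitrary class is uniform Donsker if and only if its $\rho_P$-covering numbers at each radius are bounded in $P$ and $\lim_{\delta\to0}\limsup_n\omega_n(\delta)=0$. This is [16, Theorem 2.8.2], restated in terms of means by (\ref{var}).
\end{itemize}

\head{The construction} Fix $P$. Suppose that the members of $H$ are $P$-integrable and that $|f|\le F$ for all $f\in H$, where $F$ is measurable and almost surely finite. Fix also a map $m$ from $H$ to a Polish space $\Xi$. Except in the second half of Theorem 1, $\Xi$ is a single point. For $x\in S^n$ write $f(x)=(f(x_1),\dots,f(x_n))$, and likewise for other maps on $S$.

Let $\Psi$ consist of $v\mapsto|v|$ and a countable uniformly dense set of compactly supported continuous functions on $\R$. Choose a countable algebra $\mathcal A\subset\Sigma$, containing the sets $\{F\le N\}$ for $N\in\mathbb N$, such that every set
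\begin{equation}\label{basic}
\{x\in S^n:\exists f\in H,\ f(x)\in R,\ m(f)\in O,\ P(1_{A_l}\psi_l(f))\in J_l\text{ for }l\le L\}
\end{equation}
has a cover in $\sigma(\mathcal A)^n$. Here $n,L$ are finite, $R$ is a rational open box, $O$ lies in a countable base of $\Xi$, $A_l\in\mathcal A$, $\psi_l\in\Psi$, and the $J_l$ are rational open intervals. Such an algebra is obtained in countably many steps, because each step produces countably many sets (\ref{basic}) and each member of $\Sigma^n$ is generated by countably many members of $\Sigma$. We may start from any given countable subfamily of $\Sigma$.

Listing the indicators of the members of $\mathcal A$ gives a map $\tau:S\to C=\{0,1\}^{\mathbb N}$. Let $\mu$ be its law, and let $C_j(c)$ be the cylinder of points sharing the first $j$ digits of $c$.

The laws $\Gamma$ on $C\times\R$ with $\int|v|\,d\Gamma<\infty$ form a Polish space under the Wasserstein distance $W_1$. Its topology is generated by the maps $\Gamma\mapsto\int1_D(c)\psi(v)\,d\Gamma$, with $D$ a cylinder and $\psi\in\Psi$. The {\it mark} of $f\in H$ is $a_f=(m(f),\Gamma_f)$, where $\Gamma_f$ is the law of $(\tau,f)$. Let $\Lambda$ be the closure of the set of these marks. It is a Polish space, and we call all its points $a=(m,\Gamma)$ marks. Each such $\Gamma$ has first marginal $\mu$. For $c$ in the support of $\mu$, define the {\it local laws} on $\R$ by
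\[ \Gamma_{c,j}(\cdot)=\Gamma(C_j(c)\times\cdot)/\mu(C_j(c)). \]

The indicator of $\{F\le N\}$ is one of the digits of $\tau$. Let $C_0$ be the set of $c$ in the support of $\mu$ for which one of these digits equals $1$. Then $\mu(C_0)=1$. For each $c\in C_0$ there is an $N$ such that $\Gamma_{c,j}([-N,N])=1$ for all large $j$ and all marks, since this holds for the $a_f$ and is a closed condition. Call $w\in\R$ a {\it local value} of $a$ at $c\in C_0$ if
\[ \limsup_j\Gamma_{c,j}(J)>0\quad\text{for every open interval }J\ni w. \]
Lebesgue measure on $(0,1)$ is denoted by $\lambda$.

\head{Lemma 1} There is a Borel function $q_a(c,u)$ on $\Lambda\times C\times(0,1)$ such that $q_a(c,u)$ is a local value of $a$ at $c$ whenever $c\in C_0$, and such that for each $a=(m,\Gamma)$ the pair $(c,q_a(c,u))$ has law $\Gamma$ under $\mu\otimes\lambda$.

\head{Proof} Put $q_a(c,u)=0$ if $c\notin C_0$. Otherwise let $h(r)=\limsup_j\Gamma_{c,j}((r,\infty))$ and
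\[ q_a(c,u)=\sup\{r\in\mathbb Q:h(r)>1-u\}. \]
This is finite and jointly Borel. For rationals $r<q_a(c,u)<r'$ we have $h(r)>1-u\ge h(r')$. Hence $\limsup_j\Gamma_{c,j}((r,r'])\ge h(r)-h(r')>0$, and $q_a(c,u)$ is a local value.

Disintegrate $\Gamma$ as $\mu(dc)\Gamma_c(dv)$. By martingale convergence, for almost every $c$ we have $h(r)=\Gamma_c((r,\infty))$ for all rational $r$. For such $c$, the function $q_a(c,\cdot)$ is a quantile function of $\Gamma_c$. $\qedsymbol$

\vspace{4mm}\noindent
For open $U\subset\R^n\times\Lambda$ define
\[ A(U)=\{x\in S^n:(f(x),a_f)\in U\text{ for some }f\in H\}. \]
This is a countable union of sets (\ref{basic}). So there is a Borel set $\hat A(U)\subset C^n$, unique up to $\mu^n$-null sets, whose preimage under $\tau$ is a cover of $A(U)$. We allow $n=0$, with $S^0$ and $C^0$ single points.

The {\it density} of a Borel set in $C^n$ at $c\in C_0^n$ is the limit of its relative $\mu^n$-measure in the box $\prod_iC_{j_i}(c_i)$ as $\min_ij_i\to\infty$. It exists and equals the indicator of the set almost everywhere. This is Cairoli's theorem [4]: Doob's inequality, applied in each variable, bounds the maximal operator in $L^2$, and convergence is immediate for functions of finitely many digits. For $c\in C_0^n$ put
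\[ K_n(c)=\{(v,a)\in\R^n\times\Lambda:\hat A(U)\text{ has density }1\text{ at }c\text{ for every open }U\ni(v,a)\}. \]
In particular $K_0=\Lambda$. Fix a complete metric and a countable base $\mathcal U_n$ for $\R^n\times\Lambda$. It suffices to test $U\in\mathcal U_n$, so the graph of $K_n$ is Borel.

Call $c\in C_0^n$ {\it regular} if, for all $U\in\mathcal U_n$ and $k\ge1$,
\begin{itemize}
\item[(i)] the density of $\hat A(U)$ at $c$ exists and equals $1_{\hat A(U)}(c)$;
\item[(ii)] if $c\in\hat A(U)$, then $c\in\hat A(U')$ for some $U'\in\mathcal U_n$ of diameter less than $1/k$ whose closure lies in $U$.
\end{itemize}
Since covers commute with countable unions, almost every $c$ is regular.

\head{Lemma 2} For each open $U$, the sets $\{c:K_n(c)\cap U\ne\emptyset\}$ and $\hat A(U)$ agree up to a null set. If $\tau(x)$ is regular, then $(f(x),a_f)\in K_n(\tau(x))$ for every $f\in H$.

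\head{Proof} For the first assertion it suffices to consider $U\in\mathcal U_n$ and regular $c$. If $K_n(c)$ meets $U$, then $c\in\hat A(U)$ by (i). If $c\in\hat A(U)$, then (ii) gives nested basic sets $U_k$ with $c\in\hat A(U_k)$, which by completeness shrink to a point of $U$. Every neighbourhood of that point contains some $U_k$, so the point is in $K_n(c)$ by (i).

For the second assertion, $(f(x),a_f)\in U\in\mathcal U_n$ implies $\tau(x)\in\hat A(U)$, and (i) applies. $\qedsymbol$

\vspace{4mm}\noindent
The next lemma is the key step. It says that coordinates can be deleted, and then filled in by local values, without leaving $K_n$. Part (a) and the hypothesis of part (b) involve no exceptional null set, which is what allows uncountably many functions to be treated together. For a tuple $I$ of distinct indices, $v_I$ and $c_I$ denote the corresponding subtuples.

\head{Lemma 3} Let $c\in C_0^n$, $v\in\R^n$ and $a\in\Lambda$.
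\begin{itemize}
\item[(a)] If $(v,a)\in K_n(c)$, then $(v_I,a)\in K_{|I|}(c_I)$ for every $I$.
\item[(b)] Suppose that $c$ is regular, that $(v_I,a)\in K_{|I|}(c_I)$, and that $v_i$ is a local value of $a$ at $c_i$ for each $i\notin I$. Then $(v,a)\in K_n(c)$.
\end{itemize}

\head{Proof} (a) Let $U\ni(v_I,a)$ be open, and let $V$ be its preimage under the projection $(v',a')\mapsto(v'_I,a')$. Up to the order of coordinates, $A(V)=A(U)\times S^{n-|I|}$. Hence $\hat A(V)=\hat A(U)\times C^{n-|I|}$ almost everywhere, and the two densities coincide.

(b) Let $(v,a)\in V\in\mathcal U_n$. Choose an open $U\ni(v_I,a)$ and open intervals $J_i\ni v_i$, $i\notin I$, whose product lies in $V$. There is a $\kappa\in(0,1)$ such that, for each $i\notin I$, infinitely many $j_i$ satisfy
\begin{equation}\label{kappa}
\Gamma_{c_i,j_i}(J_i)>\kappa.
\end{equation}
Choose such $j_i$, as large as we please, and let $D=\prod_{i\notin I}C_{j_i}(c_i)$. Let $U'$ be the set of points of $U$ whose marks satisfy (\ref{kappa}) for these $j_i$. It is an open neighbourhood of $(v_I,a)$, because the mass of an open set is lower semicontinuous in $\Gamma$.

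Take $x\in A(U')$, witnessed by $f$. Then $(x,s)\in A(V)$ whenever $f(s_i)\in J_i$ for all $i\notin I$. By (\ref{kappa}) for $\Gamma_f$, the section of $\hat A(V)$ at $\tau(x)$ has relative measure at least $\kappa^n$ in $D$. The points of $C^{|I|}$ whose sections have this property form a Borel set whose preimage contains $A(U')$. So they include almost all of $\hat A(U')$.

Now $\hat A(U')$ has density $1$ at $c_I$. By Fubini's theorem, $\hat A(V)$ has relative measure at least $\kappa^n/2$ in $D'\times D$ for all sufficiently deep boxes $D'$ around $c_I$. As the $j_i$ were arbitrarily large, the density of $\hat A(V)$ at $c$ is not $0$. By regularity it is $1$. $\qedsymbol$

\vspace{4mm}\noindent
The last two lemmas connect the construction with outer shattering. In both, $H$ takes values in $[0,1]$.

\head{Lemma 4} For all $P$ and $n$,
\[ E\|P_n-P\|^*_H\le\sup_{H_0\subset H\text{ finite}}E\|P_n-P\|_{H_0}+\frac{2B_n}n. \]
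The same holds with $H$ replaced by any class of differences of its members and $2B_n$ replaced by $4B_n$, where $B_n$ still refers to $H$.

\head{Proof} Let $f_j$ be the conditional expectation of $f$ given the first $j$ digits of $\tau$, so that $f_j(s)$ is the mean of $(\Gamma_f)_{\tau(s),j}$. We claim that for almost every $x\in S^n$,
\begin{equation}\label{diff}
\limsup_{j\to\infty}\sum_{i=1}^n|f(x_i)-f_j(x_i)|\le2B_n\qquad\text{for all }f\in H.
\end{equation}
Consider a set $J\subset\{1,\dots,n\}$ and rationals $r_i$ and $\gamma_i>0$, $i\in J$, with $\sum\gamma_i>B_n$. For $\sigma\in\{-1,1\}^J$ let
\[ U_\sigma=\{(t,a):\sigma_i(t_i-r_i)>\gamma_i\text{ for all }i\in J\}. \]
By the definition of $B_n$, the set $\bigcap_\sigma\hat A(U_\sigma)$ is null. There are countably many such choices. By Lemma 2, almost every $c$ is therefore regular and has the property that, for each choice, $K_n(c)$ misses some $U_\sigma$.

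Let $c=\tau(x)$ be such a point, let $f\in H$, and put $v=f(x)$. Pass to a subsequence of $j$ along which the upper limit in (\ref{diff}) is attained and each $(\Gamma_f)_{c_i,j}$ converges weakly to a law $\nu_i$. Let $w_i$ be a point of the support of $\nu_i$ farthest from $v_i$. Then $w_i$ is a local value of $a_f$ at $c_i$, and the left side of (\ref{diff}) is at most $\sum|v_i-w_i|$.

By Lemmas 2 and 3, $(t,a_f)\in K_n(c)$ for every $t\in\prod_i\{v_i,w_i\}$. Suppose that $\sum|v_i-w_i|>2B_n$. With $J=\{i:v_i\ne w_i\}$, we can choose rational intervals $[r_i-\gamma_i,r_i+\gamma_i]$ strictly between $v_i$ and $w_i$ such that $\sum\gamma_i>B_n$. Then $K_n(c)$ meets every $U_\sigma$, a contradiction. This proves (\ref{diff}).

Put $W_j=\sup_{f\in H}|\sum_i(f_j(X_i)-Pf)|$. It depends only on finitely many digits of the $\tau(X_i)$, so it is measurable and is uniformly approximated by maxima over finite subclasses. Conditional Jensen gives $EW_j\le n\sup_{H_0}E\|P_n-P\|_{H_0}$. By (\ref{diff}),
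\[ n\|P_n-P\|^*_H\le\liminf_jW_j+2B_n\quad\text{almost surely}, \]
and Fatou's lemma finishes the proof. For differences $f-f'$, apply (\ref{diff}) to both $f$ and $f'$ and argue in the same way. $\qedsymbol$

\head{Lemma 5} If $H$ outer shatters $(\gamma_1,\dots,\gamma_d)$, there is a $\bar\mu\in\mathcal P$ with the following properties.
\begin{itemize}
\item[(a)] If $n\ge d$, $0<p\le1$, and $P\in\mathcal P$ satisfies $P\ge p\bar\mu$, then
\[ 2nE\|P_n-P\|^*_H+\sqrt n\ge0.3\,p\sum\gamma_i. \]
\item[(b)] Suppose that all $\gamma_i=\gamma$, $n=d$ and $P=\bar\mu$. If $H$ is covered by $N$ open $L^2(P)$-balls of radius $\delta$ centred in $H$, then
\[ 2nE\|P_n-P\|^*_{H(\delta,P)}+\delta\sqrt n\ge\gamma(n/16-\log N). \]
\end{itemize}

\head{Proof} The intersection of the covers of the $A_\sigma$ has positive measure. Approximating it by a finite disjoint union of rectangles, we find a rectangle in which its relative measure exceeds $1-2^{-d-1}$. Conditioning on the sides gives $\mu_1,\dots,\mu_d\in\mathcal P$ such that each $A_\sigma$ has outer $\mu_1\otimes\dots\otimes\mu_d$-measure greater than $1-2^{-d-1}$. Let $\bar\mu=d^{-1}\sum\mu_i$.

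We treat the two parts together. Write $H=H_1\cup\dots\cup H_N$ and $\mathcal F=\bigcup_l(H_l-h_l)$. In (a) take $N=1$, $h_1=0$ and $\delta=1$. In (b) take $p=1$, and let $H_l$ be the part of $H$ in the ball with centre $h_l$, so that $\mathcal F\subset H(\delta,P)$. In both cases $|Pg|\le\delta$ for $g\in\mathcal F$.

Let $W=n\|P_n-P\|^*_{\mathcal F}$. For $I\subset\{1,\dots,n\}$, obtain $W_I$ by integrating $W$ over the coordinates outside $I$. Then $W_I\ge|\sum_{k\in I}(g(x_k)-Pg)|$ everywhere, for all $g\in\mathcal F$. So for $\varepsilon\in\{-1,1\}^n$, the measurable function
\[ Z_\varepsilon=W_{\{k:\varepsilon_k=1\}}+W_{\{k:\varepsilon_k=-1\}}+\delta\Big|\sum_k\varepsilon_k\Big| \]
majorizes $\sup_{g\in\mathcal F}|\sum_k\varepsilon_kg(x_k)|$. The average $\bar Z$ of the $Z_\varepsilon$ satisfies $E\bar Z\le2EW+\delta\sqrt n$. It remains to bound $E\bar Z$ from below.

Write $P=(1-p)\mu_0+p\bar\mu$ with $\mu_0\in\mathcal P$. Then $P^n$ is the mixture of the measures $\mu_\iota=\mu_{\iota_1}\otimes\dots\otimes\mu_{\iota_n}$ over independent labels $\iota_k\in\{0,\dots,d\}$. Each nonzero label occurs with probability $1-(1-p/d)^n\ge0.63p$. Fix $\iota$, and let $J$ be the set of positions at which a nonzero label occurs for the first time.

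Suppose that $f\in H_l$ realizes $\sigma\in\{-1,1\}^J$ at $x$, meaning that $\sigma_k(f(x_k)-r_{\iota_k})\ge\gamma_{\iota_k}$ for $k\in J$. Averaging $Z_\varepsilon(x)\ge\sum_k\varepsilon_k(f-h_l)(x_k)$ gives, for every $I\subset J$,
\begin{equation}\label{avg}
2^{|I|-n}\sum_{\varepsilon:\ \varepsilon_I=\sigma_I}Z_\varepsilon(x)\ge\sum_{k\in I}\big[\gamma_{\iota_k}+\sigma_k(r_{\iota_k}-h_l(x_k))\big].
\end{equation}
For fixed $\sigma$, consider the set of $x$ for which some $l$ makes (\ref{avg}) true for all $I\subset J$. It is measurable, and it contains every $x$ at which $\sigma$ is realized. By perfectness of projections, its $\mu_\iota$-measure exceeds $1-2^{-d-1}$. So with $\mu_\iota$-probability at least $1/2$, every $\sigma$ has such an index $l(\sigma)$.

Fix such an $x$. If the patterns $\sigma$ sharing one value of $l(\sigma)$ shatter $I$, we can average (\ref{avg}) over the $2^{|I|}$ restrictions $\sigma_I$. The terms containing $\sigma_k$ cancel, leaving
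\[ \bar Z(x)\ge\sum_{k\in I}\gamma_{\iota_k}. \]
In (a) we may take $I=J$. Since $\bar Z\ge0$ everywhere, averaging over $x$ and $\iota$ gives $E\bar Z\ge0.3\,p\sum\gamma_i$.

In (b), some value of $l$ is shared by at least $2^{|J|}/N$ patterns. We have $\sum_{i\le|J|/4}\binom{|J|}i\le2^{|J|}e^{-|J|/8}$. So by the Sauer-Shelah lemma these patterns shatter a set of size at least $|J|/4$ whenever $|J|>8\log N$. In all cases we can therefore take $|I|\ge(|J|-8\log N)/4$. Averaging gives $E\bar Z\ge\gamma(0.63n-8\log N)/8$, which implies (b). $\qedsymbol$

\section*{Main Results}

Let $\mathcal W$ be the space of laws on $\R$ with finite mean, under the distance $W_1$. Let $\xi_1,\xi_2,\dots$ be independent uniform variables on $(0,1)$, independent of the sample.

\head{Theorem 1} Let $P\in\mathcal P$, and let $H$ be any class of $P$-integrable functions with an almost surely finite measurable envelope. There is a measurably parametrized class $G$ on $S\times(0,1)$ such that, with $Q=P\otimes\lambda$, for every $n$ and every lower semicontinuous $\Phi:\R^n\times\mathcal W\to[-\infty,\infty]$,
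\begin{multline*}
\Big[\sup_{f\in H}\Phi\big(f(X_1),\dots,f(X_n),P\circ f^{-1}\big)\Big]^*\\
=\sup_{g\in G}\Phi\big(g(X_1,\xi_1),\dots,g(X_n,\xi_n),Q\circ g^{-1}\big)\quad\text{almost surely.}
\end{multline*}
Suppose in addition that $\Sigma$ is countably generated and $H\subset\mathcal L^p(P)$, where $1\le p<\infty$. Then $G$ can be taken on $S$ itself, with $Q=P$, and $\Phi$ may be any lower semicontinuous function on $\R^n\times L^p(P)$, its last argument being the equivalence class of the function.

\head{Proof} Let $\Theta$ be the set of triples $\theta=(y,v,a)$ in which, for some $k\ge0$, the entries $y_i=(c_i,u_i)$ of $y$ are $k$ distinct points of $C_0\times(0,1)$ and $(v,a)\in K_k(c_1,\dots,c_k)$. This is a standard Borel space. Write $a_\theta=a$, and define $g_\theta$ on $C\times(0,1)$ by
\[ g_\theta(z)=\begin{cases}v_i&\text{if }z=y_i,\\ q_a(z)&\text{if }z\notin\{y_1,\dots,y_k\}.\end{cases} \]
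The map $(\theta,z)\mapsto g_\theta(z)$ is Borel. Let $G$ consist of the functions $(s,u)\mapsto g_\theta(\tau(s),u)$. Finite sets are $\mu\otimes\lambda$-null. So by Lemma 1 the law of $g_\theta$ is the second marginal of the measure $\Gamma$ in $a_\theta$, which depends continuously on the mark.

Put $Y_i=(\tau(X_i),\xi_i)$ and $c=(\tau(X_1),\dots,\tau(X_n))$. Almost surely the $Y_i$ are distinct and $c$ is regular. We claim that then
\begin{equation}\label{trace}
\{(g_\theta(Y_1),\dots,g_\theta(Y_n),a_\theta):\theta\in\Theta\}=K_n(c).
\end{equation}
A point $(v,a)$ of $K_n(c)$ is attained by $\theta=((Y_1,\dots,Y_n),v,a)$. Conversely, take any $\theta=(y,v,a)$, and let $I$ list the $i$ for which $Y_i$ is an entry of $y$. By Lemma 3(a),
\[ \big((g_\theta(Y_i))_{i\in I},a\big)\in K_{|I|}(c_I). \]
For $i\notin I$, the number $g_\theta(Y_i)=q_a(Y_i)$ is a local value of $a$ at $c_i$. Lemma 3(b) now gives the reverse inclusion in (\ref{trace}).

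Regard $\Phi$ as a function on $\R^n\times\Lambda$. For rational $r$ the set $U_r=\{\Phi>r\}$ is open. The supremum over $H$ exceeds $r$ exactly on $A(U_r)$, so up to a null set its cover exceeds $r$ exactly when $c\in\hat A(U_r)$. By (\ref{trace}), the supremum over $G$ exceeds $r$ exactly when $K_n(c)$ meets $U_r$. These events agree almost surely by Lemma 2, which proves the first assertion.

For the second, let $\mathcal A$ generate $\Sigma$, take $\Xi=L^p(P)$, which is separable, and let $m(f)$ be the class of $f$. By continuity, in every mark $(m,\Gamma)$ the measure $\Gamma$ is the law of $(\tau,m)$. Its disintegration therefore consists of point masses. By the proof of Lemma 1, the function $q_a(c):=q_a(c,1/2)$ satisfies $q_a\circ\tau=m$ almost surely.

We first show that if $(v,a)\in K_n(c)$ and $c_i$ is an atom of $\mu$, then $v_i=q_a(c_i)$. Every $\Sigma$-measurable function is constant on $\tau^{-1}(c_i)$, and that constant $m[c_i]$ is a continuous function of its class $m\in L^p(P)$. The set $U=\{(v',a'):v'_i\ne m'[c_i]\}$ is therefore open, and $A(U)$ misses $\{x:\tau(x_i)=c_i\}$. Since $\mu(\{c_i\})/\mu(C_j(c_i))\to1$, the set $\hat A(U)$ has density $0$ at $c$. Hence $(v,a)\notin U$, that is, $v_i=m[c_i]=q_a(c_i)$.

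Now define $\Theta$ and $g_\theta$ as before, on $C$ in place of $C\times(0,1)$, with the entries of $y$ required to be distinct points of $C_0$ that are not atoms. The class of $g_\theta\circ\tau$ in $L^p(P)$ is the component $m$ of $a_\theta$. Almost surely, those $Y_i=\tau(X_i)$ that are not atoms are distinct. A point of $K_n(c)$ is attained by keeping only these coordinates, using Lemma 3(a) and the previous paragraph. So (\ref{trace}) holds, and the rest of the proof is unchanged. $\qedsymbol$

\vspace{4mm}\noindent
The mean is continuous on $\mathcal W$, so Theorem 1 applies to $\|P_n-P\|_H$ and to all its symmetrized and weighted forms. In the second case it also applies to suprema over open balls of $L^p(P)$, by setting $\Phi=-\infty$ outside the ball. The same $G$ serves for all of these and for all $n$.

The following inequalities are due to Bousquet [3] and Klein and Rio [11] when $H$ is countable.

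\head{Corollary 1} Let $H$ be any class with $|f|\le1$, $Pf=0$ and $Pf^2\le\sigma^2$ for all $f\in H$. Put $Z=[\sup_{f\in H}\sum_{i=1}^nf(X_i)]^*$ and $V=n\sigma^2+2EZ$. Then for $t>0$,
\[ P^n\{Z>EZ+\sqrt{2Vt}+t/3\}\le e^{-t},\qquad P^n\{Z<EZ-\sqrt{2Vt}-t\}\le e^{-t}. \]

\head{Proof} Take $G$ from Theorem 1, and let $Y_1,Y_2,\dots$ be independent with law $Q$. By that theorem, the laws of the members of $G$ lie in the closure of those of $H$, and $\sup_G|g|\le1$ off a null set, which we discard. So $G$ satisfies the same hypotheses as $H$, and $Z$ has the law of $T(Y_1,\dots,Y_n)$, where $T(y)=\sup_{g\in G}\sum_kg(y_k)$.

Fix $\eta>0$. The measurable selection theorem gives a completion-measurable $\theta(y)$ with $\sum_kg_{\theta(y)}(y_k)>T(y)-\eta$. For an $n$-tuple $I$ of distinct indices in $\{1,\dots,N\}$, put $g_I=g_{\theta(Y_I)}$. Call $I$ {\it good} if $|Q_Ng_I|\le\eta$ and $Q_Ng_I^2\le\sigma^2+\eta$. Since $g_I$ is independent of the other $N-n$ observations, Chebyshev's inequality shows that $I$ is good with probability tending to $1$ as $N\to\infty$. By the law of large numbers for $U$-statistics, the empirical distribution of the values $T(Y_I)$ converges to the law of $Z$. We may thus fix a large $N$ and a realization for which all but a fraction $\eta$ of the $N^n$ tuples are good, and for which this empirical distribution is within $\eta$ of the law of $Z$ in the L\'evy metric.

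On $\{1,\dots,N\}$ with the uniform law, consider the finite class of functions
\[ k\mapsto\frac{g_I(Y_k)-Q_Ng_I}{1+\eta},\qquad I\text{ good}. \]
They are centred and bounded by $1$, with variances at most $\sigma^2+\eta$. At every good tuple $I$, the supremum $Z_\eta$ of their sums satisfies $|(1+\eta)Z_\eta-T(Y_I)|\le(n+1)\eta$. Hence $Z_\eta\to Z$ in law as $\eta\to0$, and $EZ_\eta\to EZ$ because $|Z_\eta|\le n$. Apply [3] and [11] to $Z_\eta$ and let $\eta\to0$. $\qedsymbol$

\vspace{4mm}\noindent
We turn to uniformity in $P$. If $H$ is uniform Glivenko-Cantelli, and in particular if it is uniform Donsker, then $M=\sup_{f\in H}(\sup f-\inf f)$ is finite [7, Proposition 10.2]. Replacing $f$ by $(f-\inf f)/M$, we lose nothing by assuming that $H$ takes values in $[0,1]$ and that $M=1$. Put
\[ \Delta_n=\sup_PE\|P_n-P\|^*_H,\qquad\Delta_n^0=\sup_{H_0\subset H\text{ finite}}\ \sup_PE\|P_n-P\|_{H_0}. \]
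Thus $\Delta_n^0$ is the classical rate, in which no question of measurability arises.

\head{Theorem 2} Let $H$ be any class with values in $[0,1]$ and $M=1$. For every $n$,
\begin{equation}\label{rate}
\max\Big(\Delta_n^0,\frac{B_n}{17n}\Big)\le\Delta_n\le\Delta_n^0+\frac{2B_n}n.
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $H$ is uniform Glivenko-Cantelli if and only if $\fat^*_\gamma<\infty$ for every $\gamma>0$.
\item[(b)] $H$ is uniform Donsker if and only if it is finitely uniformly pregaussian and $\gamma^2\fat^*_\gamma\to0$ as $\gamma\to0$.
\end{itemize}

\head{Proof} The upper bound is Lemma 4, and $\Delta_n^0\le\Delta_n$ is clear. Since $M=1$, two-point laws and Khintchine's inequality give $n\Delta_n\ge\sqrt n/(2\sqrt2)$. Lemma 5(a) with $p=1$ then yields $0.3B_n\le(2+2\sqrt2)n\Delta_n$. This proves (\ref{rate}).

Let $\gamma(d)=\sup\{\gamma:\fat^*_\gamma\ge d\}$, with $\sup\emptyset=0$. Outer shattering is preserved when margins are lowered or coordinates are deleted, so
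\[ n\gamma(n)\le B_n\le\gamma(1)+\dots+\gamma(n). \]
Hence the condition in (a) is equivalent to $\gamma(n)\to0$, and to $B_n=o(n)$. Similarly $\gamma^2\fat^*_\gamma\to0$ is equivalent to $\sqrt n\,\gamma(n)\to0$, and to $B_n=o(\sqrt n)$.

(a) As $H$ is bounded, it is uniform Glivenko-Cantelli exactly when $\Delta_n\to0$. By (\ref{rate}) this forces $B_n=o(n)$. Conversely, suppose that every $\fat^*_\gamma$ is finite, and hence so is every $\fat_\gamma$. A single countable subclass has the same numbers $\Delta^0_n$ as $H$ for all $n$, so $\Delta_n^0\to0$ by (A). Then $\Delta_n\to0$ by (\ref{rate}).

(b) Suppose that both conditions hold. Define $\omega_n^0(\delta)$ as the supremum of the quantities $\omega_n(\delta)$ for the finite subclasses of $H$. There is a countable subclass having the same values as $H$ for all $\omega_n^0(1/k)$, and for the supremum over $P$ of the $\rho_P$-packing number at each radius $1/k$. This subclass is uniform Donsker by (B). By (C), the covering numbers of $H$ are bounded in $P$ and $\lim_{\delta\to0}\limsup_n\omega_n^0(\delta)=0$. Lemma 4 gives
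\[ \omega_n(\delta)\le\omega_n^0(\delta)+4B_n/\sqrt n, \]
and the last term tends to zero. So $H$ is uniform Donsker by (C).

Conversely, let $H$ be uniform Donsker. It is then finitely uniformly pregaussian by definition. Fix $\delta>0$. The $\rho_P$-covering numbers are bounded in $P$ and the means lie in $[0,1]$. So there is an $N$ such that, for every $P$, the class is covered by $N$ open $L^2(P)$-balls of radius $\delta$ centred in $H$. Lemma 5(b) gives
\[ \gamma(n)(n/16-\log N)\le2\sqrt n\,\omega_n(\delta)+\delta\sqrt n. \]
Therefore $\limsup_n\sqrt n\,\gamma(n)\le32\limsup_n\omega_n(\delta)+16\delta$, and the right side tends to zero with $\delta$ by (C). $\qedsymbol$

\vspace{4mm}\noindent
By [6], the condition in (a) also characterizes the strong uniform Glivenko-Cantelli classes. For a class of indicators, $\fat^*_\gamma$ takes a single value $d^*$ for $0<\gamma\le1/2$, which we call the {\it outer VC dimension}.

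\head{Corollary 2} Let $H$ be any class of indicators of measurable sets, with VC dimension $d\ge1$ and outer VC dimension $d^*$. Up to universal constants,
\[ \sup_PE\|P_n-P\|_H^*\asymp\min\Big(1,\ \sqrt{\frac dn}+\frac{d^*}n\Big). \]
The following are equivalent: $d^*<\infty$; $H$ is uniform Glivenko-Cantelli; $H$ is uniform Donsker; $H$ is $P$-Donsker for every $P$.

\head{Proof} We have $B_n=\min(n,d^*)/2$, and it is classical that $\Delta_n^0\asymp\min(1,\sqrt{d/n})$ (see the account in [2]). So the rate follows from (\ref{rate}). Since $d\le d^*$ and VC classes are finitely uniformly pregaussian [10], Theorem 2 gives the equivalence of the first three conditions. They imply the fourth.

Suppose that $d^*=\infty$. Let $\bar\mu_k$ be given by Lemma 5 for $8^k$ margins equal to $1/2$, and put $P=\sum_{k\ge1}2^{-k}\bar\mu_k$. For $n=8^k$, Lemma 5(a) gives
\[ 2\sqrt n\,E\|P_n-P\|_H^*+1\ge0.15\cdot2^{k/2}. \]
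By (\ref{var}), $\sqrt n\|P_n-P\|^*_H$ is not bounded in probability, so $H$ is not $P$-Donsker. $\qedsymbol$

\head{Example} A Bernstein-type construction shows that the features of both theorems are needed. Fix $k\ge1$, and list the compact subsets of $[0,1]^k$ of positive measure in order type $2^{\aleph_0}$. From each in turn choose a tuple of $k$ distinct points, none of them used before. This can be done one coordinate at a time, by Fubini's theorem and because Borel sets of positive measure have cardinality $2^{\aleph_0}$. The chosen tuples form a set of outer measure one. Let $H_k$ consist of the indicators of the corresponding disjoint $k$-point sets.

The VC dimension of $H_k$ is $1$. Under Lebesgue measure every pattern on $k$ coordinates is realized with outer probability one, so $d^*\ge k$. On $k+1$ coordinates, the all-ones pattern forces two coordinates to coincide, while for each pair of coordinates some pattern forces them to differ. These are Borel conditions, so they pass to the covers, and $d^*=k$. Thus the term $d^*/n$ in Corollary 2 is not controlled by $d$.

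For $P$ Lebesgue measure, $\|P_n-P\|^*_{H_k}=\min(n,k)/n$ almost surely, whereas any countable class of null functions gives $0$. So the class $G$ in Theorem 1 cannot in general be countable, and Lemma 4 can hold with equality. Nor can one class $G$ on $[0,1]$ serve for all $P$ when $k$ is large. Finitely supported laws would force $G$ to have the same finite traces as $H_k$, hence $d=d^*=1$, and Corollary 2 would contradict $\|P_k-P\|^*_{H_k}=1$.

Finally, place copies of $\beta_jH_{k_j}$ on disjoint intervals, where $1=\beta_1>\beta_2>\cdots\to0$. The resulting functions have disjoint supports, so they form a VC subgraph class, which is finitely uniformly pregaussian. The argument above gives
\[ \fat^*_\gamma=\max\{k_j:\beta_j\ge2\gamma\}\qquad(0<\gamma\le1/2). \]
The class is uniform Glivenko-Cantelli. Its rate is as slow as we please if the $k_j$ grow quickly enough, and then it is not uniform Donsker. So the second condition in Theorem 2(b) cannot be dropped.

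\section*{References}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2.5mm}

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, Scale-Sensitive Dimensions, Uniform Convergence, and Learnability (1997). {\it Journal of the ACM} {\bf 44}, 615--631.

[2] N. Alon, S. Hanneke, S. Moran, and T. Waknine, Uniform Convergence at Optimal Rate and Scale (2026). arXiv:2610.24336.

[3] O. Bousquet, A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes (2002). {\it Comptes Rendus Math\'ematique} {\bf 334}, 495--500.

[4] R. Cairoli, Une in\'egalit\'e pour martingales \`a indices multiples et ses applications (1970). {\it S\'eminaire de Probabilit\'es IV}, Lecture Notes in Mathematics {\bf 124}, 1--27.

[5] M.J. de Arruda Campos, G. Fernandes, and V. de Oliveira Rodrigues, A Borel Concept Class of VC Dimension One with a Non-PAC Consistent Learner in ZFC (2026). arXiv:2608.30246.

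[6] S.R. Crowe, Equivalence of Weak and Strong Uniform Glivenko-Cantelli Classes (2023). arXiv preprint.

[7] R.M. Dudley, Uniform Central Limit Theorems, second edition (2014). {\it Cambridge University Press}.

[8] R.M. Dudley, E. Gin\'e, and J. Zinn, Uniform and Universal Glivenko-Cantelli Classes (1991). {\it Journal of Theoretical Probability} {\bf 4}, 485--510.

[9] M. Durst and R.M. Dudley, Empirical Processes, Vapnik-Chervonenkis Classes and Poisson Processes (1980). {\it Probability and Mathematical Statistics} {\bf 1}, 109--115.

[10] E. Gin\'e and J. Zinn, Gaussian Characterization of Uniform Donsker Classes of Functions (1991). {\it Annals of Probability} {\bf 19}, 758--782.

[11] T. Klein and E. Rio, Concentration Around the Mean for Maxima of Empirical Processes (2005). {\it Annals of Probability} {\bf 33}, 1060--1077.

[12] G. Maillard and A. Saumard, Concentration of the Bootstrap Empirical Process, with Applications to Statistical Inference (2026). arXiv:2603.29415.

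[13] M. Talagrand, Measurability Problems for Empirical Processes (1987). {\it Annals of Probability} {\bf 15}, 204--212.

[14] M. Talagrand, The Glivenko-Cantelli Problem (1987). {\it Annals of Probability} {\bf 15}, 837--870.

[15] M. Talagrand, New Concentration Inequalities in Product Spaces (1996). {\it Inventiones Mathematicae} {\bf 126}, 505--563.

[16] A.W. van der Vaart and J.A. Wellner, Weak Convergence and Empirical Processes (1996). {\it Springer}.

\end{document}
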